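\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage{enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Paired Gradients: A Short Convergence Proof for
Preconditioned Zeroth-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zeroth-order (ZO) methods can be preconditioned by shaping the
covariance of their Gaussian perturbations. Ragu Chanthar, Srivastava,
and Lee proved a nonconvex convergence theorem for one such method,
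PAMS, using a smoothed objective for the mean of the estimator and a
Taylor expansion for its second moment. We give a shorter proof that
uses neither. The antithetic difference quotient is an odd function of
the perturbation, and its gradient is the average of the loss gradients
at the two query points. Gaussian integration by parts controls both
moments of the estimator by this one vector, with no remainder term.
The theorem then follows by completing a square. The proof is
self-contained and computes no Gaussian moment beyond the second. Under
the original assumptions it allows a larger step size, removes the term
that is cubic in the dimension, and reduces each remaining term by a
factor of at least two.
\end{abstract}

\begin{IEEEkeywords}
Zeroth-Order Optimization, Preconditioning, Gaussian Integration by Parts
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}
Zeroth-order (ZO) optimization replaces a gradient by a difference of
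loss values along a random direction. The covariance of that direction
acts as a preconditioner. Preconditioned Activation-Metric Subspace
(PAMS), due to Ragu Chanthar et al.~\cite{pams}, builds the covariance
from the activations of a neural network. Its main
guarantee~\cite[Theorem~V.3]{pams} bounds the average squared gradient
norm on a smooth nonconvex objective.

The proof of that guarantee describes the estimator in two different
ways. The mean is identified with the preconditioned gradient of a
Gaussian-smoothed objective, which is then compared with the true
gradient. The second moment is obtained by expanding the difference
quotient around a directional derivative, which requires a Taylor
remainder and Gaussian moments of orders four and six. The two errors
are then carried separately through the descent argument. Can a single
description serve for both moments?

We show that it can. Regard the difference quotient as a function $s(u)$
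of the perturbation $u$. Its gradient $v=\nabla s$ is exactly the
average of the loss gradients at the two query points, and we call it
the \emph{paired gradient}. If $u$ is Gaussian with covariance $C$, the
estimator $s(u)u$ has mean $C\,\E v$. Because $s$ is odd, its second
moment is at most an explicit multiple of $\E[v^{\top}Cv]$. A ZO step
therefore obeys the descent inequality of a preconditioned first-order
step along $v$, and the usual first-order argument finishes the proof.

The paper makes three contributions.
\begin{enumerate}[leftmargin=*]
\item \textbf{One lemma for both moments.} Lemma~\ref{lem:odd} replaces
  the three lemmas of~\cite{pams}. It concerns an arbitrary odd
  function and involves neither the smoothness constant nor the
  finite-difference radius.
\item \textbf{A short proof at full strength.} Theorem~\ref{thm:main}
  follows by completing a square, and it implies the theorem
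  of~\cite{pams} term by term.
\item \textbf{Batch-dependent covariance.} The same lemma recovers the
  supplementary bound of~\cite{pams} for a covariance built from the
  current mini-batch.
\end{enumerate}

\section{Related Work}
\label{sec:related}
The standard analysis of Gaussian ZO methods goes through a smoothed
objective. Nesterov and Spokoiny~\cite{ns} developed this approach, and
Ghadimi and Lan~\cite{gl} extended it to stochastic nonconvex problems.
Berahas et al.~\cite{berahas} prove the isotropic form of the
smoothing-bias estimate that appears in~\cite{pams}. Dbouk et
al.~\cite[Appendix~H.7]{dbouk} give an alternative proof for ZO-SGD,
which also passes through the smoothed objective. Ajalloeian and
Stich~\cite[Lemma~2]{as} give a descent lemma for general biased
oracles, and their ZO application imports the moment estimates
of~\cite{ns}. Completing the square, as we do below, is the standard
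step in such analyses of biased SGD. The only earlier proof of the PAMS
theorem that we know is the one in~\cite{pams}.

A second line of work bounds the second moment by functional
inequalities. Shamir~\cite{shamir} used concentration on the sphere for
the symmetric two-point estimator. Closest to our argument, Akhavan et
al.~\cite[Lemma~7]{akhavan} observed that the symmetric difference has
mean zero and applied the spherical Poincar\'e inequality. The sum of
the gradients at the two query points already appears in their proof.
They go on to bound it by the gradient at the center plus an error, and
they treat the bias separately through a surrogate objective.
Akiyama~\cite{akiyama} used Gaussian integration by parts and the
Gaussian Poincar\'e inequality to control Taylor remainders for
isotropic perturbations under a Hessian trace-norm condition. We adapt
the observation of Akhavan et al.\ to anisotropic Gaussian directions,
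whose length is random, and keep the paired gradient intact through the
descent step.

The Gaussian tools are classical. Identity~\eqref{eq:ibp} is Stein's
lemma~\cite{stein}, which~\cite{pams} also uses.
Inequality~\eqref{eq:poincare} is the odd case of the Gaussian
Poincar\'e inequality~\cite{blm}. We prove it by the rotation of Maurey
and Pisier~\cite{pisier}, combined with integration by parts as
in~\cite[Section~14a]{tsirelson}. Absorbing a quadratic weight as
in~\eqref{eq:weight} is also a known device; see, for example, the
appendices of~\cite{villani}. All three facts are proved below.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Problem Setup and Notation}
The objective is $\cL(w)=\E_\xi[\ell(w;\xi)]$, where $w\in\R^d$ and
$\xi$ is a mini-batch. For $C\succ0$, write $\ip{x,y}_C=x^{\top}Cy$ and
$\norm{x}_C^2=\ip{x,x}_C$. Norms without a subscript are Euclidean. If
$C\preceq\kappa I$, then
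\[
  \norm{x}_C^2\le\kappa\norm{x}^2,\qquad
  \norm{Cx}^2\le\kappa\norm{x}_C^2 .
\]

\subsection{The PAMS Iteration}
Layer $l$ has an $m_l\times n_l$ weight matrix, and $d=\sum_l m_ln_l$.
At iteration $t$, PAMS holds estimates $\lambda_{l,i,t}$, $i\le r$, of
the leading activation eigenvalues. It forms a symmetric
$n_l\times n_l$ matrix $P_{l,t}$ with the $r$ eigenvalues
$(\lambda_{l,i,t}+\rho)^{-\alpha}$ and all other eigenvalues equal to
$1$. Here $\rho>0$ and $\alpha\in[0,1]$. The covariance $C_t$ is block
diagonal with blocks
\[
  \frac{n_l}{\tr P_{l,t}}\,P_{l,t}\otimes I_{m_l}.
\]
The choice of eigenvectors plays no role in the analysis.

Let $\cF_t$ be the history before the batch $\xi_t$ is drawn, and let
$\E_t=\E[\,\cdot\mid\cF_t]$. The point $w_0$ is deterministic and $w_t$
is $\cF_t$-measurable. Given $(\cF_t,\xi_t)$, the matrix $C_t$ is fixed
and $u_t\sim\cN(0,C_t)$. For a radius $\varepsilon>0$, the update is
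$w_{t+1}=w_t-\eta\hat g_t$, where
\[
  \hat g_t=\frac{\ell(w_t+\varepsilon u_t;\xi_t)
   -\ell(w_t-\varepsilon u_t;\xi_t)}{2\varepsilon}\,u_t .
\]

\subsection{Gaussian Integration by Parts}
Call $f:\R^d\to\R$ \emph{tame} if it is continuously differentiable and
both $f$ and $\nabla f$ grow at most polynomially. For tame $f$ and
$u\sim\cN(0,C)$,
\begin{equation}
  \E[f(u)\,u]=C\,\E[\nabla f(u)].
  \label{eq:ibp}
\end{equation}
For $C=I$, integrate by parts in each coordinate, using
$(e^{-z^2/2})'=-ze^{-z^2/2}$. For general $C$, apply this case to
$z\mapsto f(C^{1/2}z)$.

\section{The Paired Gradient}
\label{sec:method}
Fix $w$ and $\xi$. The estimator equals $s(u)u$, where
\begin{equation}
  s(u)=\frac{\ell(w+\varepsilon u;\xi)-\ell(w-\varepsilon u;\xi)}
            {2\varepsilon}.
  \label{eq:s}
\end{equation}
The function $s$ is odd, and its gradient in $u$ is the paired gradient
\begin{equation}
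  v(u)=\frac{\nabla\ell(w+\varepsilon u;\xi)
            +\nabla\ell(w-\varepsilon u;\xi)}{2}.
  \label{eq:v}
\end{equation}
The next lemma controls both moments of the estimator by $v$.

\begin{lemma}[Moments of an odd estimator]
\label{lem:odd}
Let $u\sim\cN(0,C)$ with $0\prec C\preceq\kappa I$ and $\tr C=d$. Let
$s$ be odd and tame, and put $v=\nabla s$ and $\hat g=s(u)u$. Then
\[
  \E\hat g=C\,\E v(u),\qquad
  \E\norm{\hat g}^2\le2(d+2\kappa)\,\E\norm{v(u)}_C^2 .
\]
\end{lemma}

\begin{proof}
The first claim is~\eqref{eq:ibp}. Put $V=\E\norm{v(u)}_C^2$. Tameness
makes every integral below absolutely convergent. Apply~\eqref{eq:ibp}
to $f(u)=s(u)^2u_i$, take the $i$th coordinate, and sum over $i$. This
gives
\begin{align}
  \E\norm{\hat g}^2
  &=d\,\E[s(u)^2]+2\,\E[\hat g^{\top}Cv(u)]\nonumber\\
  &\le d\,\E[s(u)^2]+\tfrac12\E\norm{\hat g}^2+2\kappa V,
  \label{eq:weight}
\end{align}
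by $2a^{\top}b\le\frac12\norm a^2+2\norm b^2$. It therefore suffices to
show that
\begin{equation}
  \E[s(u)^2]\le V.
  \label{eq:poincare}
\end{equation}

Let $\tilde u$ be an independent copy of $u$, and set
\[
  x_\theta=u\cos\theta+\tilde u\sin\theta,\qquad
  y_\theta=u\sin\theta-\tilde u\cos\theta .
\]
For each $\theta$, these are independent $\cN(0,C)$ vectors, and
$u=x_\theta\cos\theta+y_\theta\sin\theta$. As $\theta$ runs over
$[0,\pi]$, the point $x_\theta$ moves from $u$ to $-u$ with velocity
$-y_\theta$. Since $s$ is odd,
$2s(u)=\int_0^\pi v(x_\theta)^{\top}y_\theta\,d\theta$. Multiply by
$s(u)$, take expectations, and apply~\eqref{eq:ibp} in $y_\theta$ with
$x_\theta$ fixed:
\[
  2\,\E[s(u)^2]
  =\int_0^\pi\E\ip{v(x_\theta),v(u)}_C\,\sin\theta\,d\theta\le2V.
\]
The last step is Cauchy--Schwarz, as $x_\theta$ and $u$ have the same
law.
\end{proof}

\section{Convergence Analysis}
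\label{sec:analysis}
The hypotheses are those of~\cite{pams}.
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=*]
\item \textbf{Lower bound.} $\cL\ge\cL^\star>-\infty$ on $\R^d$.
\item \textbf{Smoothness.} For almost every $\xi$, the function
  $\ell(\cdot;\xi)$ has an $M$-Lipschitz gradient. Hence so does $\cL$.
\item \textbf{Bounded spectrum.} Almost surely, every
  $\lambda_{l,i,t}$ lies in $[0,\Lambda_{\max}]$, where
  $\Lambda_{\max}$ is a finite constant.
\item \textbf{Batch noise.} Given $\cF_t$, the batch $\xi_t$ has the law
  of $\xi$. The loss $\ell(0;\xi)$ is integrable. At every $x\in\R^d$,
  the vector $\nabla\ell(x;\xi)$ has mean $\nabla\cL(x)$ and
  \[
    \E_\xi\norm{\nabla\ell(x;\xi)-\nabla\cL(x)}^2\le\sigma_b^2 .
  \]
\end{enumerate}
Write $g_t=\nabla\cL(w_t)$ and $\Delta_0=\cL(w_0)-\cL^\star$, and let
\[
  \kappa=\frac{\max\{1,\rho^{-\alpha}\}}
              {\min\{1,(\Lambda_{\max}+\rho)^{-\alpha}\}}\ge1 .
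\]
This is the constant $\kappa_P$ of~\cite{pams}. By (A3), any two
eigenvalues of $P_{l,t}$ have ratio at most $\kappa$. The normalization
divides them by their mean, so
\begin{equation}
  \kappa^{-1}I\preceq C_t\preceq\kappa I,\qquad \tr C_t=d .
  \label{eq:spectral}
\end{equation}

\begin{theorem}[Convergence]
\label{thm:main}
Assume (A1)--(A4), and let $C_t$ be $\cF_t$-measurable. If
$0<\eta\le\frac1{2M(d+2\kappa)}$, then for every $T\ge1$,
\begin{align*}
  \frac1T\sum_{t=0}^{T-1}\E\norm{g_t}^2
  &\le\frac{2\kappa\Delta_0}{\eta T}+\kappa^2M^2d\varepsilon^2\\
  &\quad+2M\eta\kappa^2(d+2\kappa)\sigma_b^2 .
\end{align*}
\end{theorem}

\begin{proof}
Put $\beta=M\eta(d+2\kappa)\le\frac12$. Condition on $\cF_t$ and drop
the index $t$ from $w,g,\hat g,C,u,\xi$. By (A2), the function $s$
in~\eqref{eq:s} is tame for almost every $\xi$, and $v=v(u)$ satisfies
$\norm v\le\norm{\nabla\ell(w;\xi)}+M\varepsilon\norm u$. Thus
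$\E_t\norm v^2<\infty$ by (A4). Smoothness gives
\[
  \cL(w_{t+1})\le\cL(w)-\eta\,g^{\top}\hat g
  +\tfrac12M\eta^2\norm{\hat g}^2 .
\]
Applying Lemma~\ref{lem:odd} for each $\xi$ and averaging, we obtain
\begin{equation}
  \E_t\cL(w_{t+1})\le\cL(w)
  +\eta\,\E_t\big[\beta\norm v_C^2-\ip{g,v}_C\big].
  \label{eq:step}
\end{equation}

Since $C$ is $\cF_t$-measurable, $u$ and $\xi$ are conditionally
independent, and we may average over $\xi$ first. By~\eqref{eq:v} and
(A4),
\[
  \bar v:=\E_\xi v=\tfrac12\big(\nabla\cL(w+\varepsilon u)
                              +\nabla\cL(w-\varepsilon u)\big).
\]
Convexity of the squared norm gives
$\E_\xi\norm{v-\bar v}^2\le\sigma_b^2$, so
$\E_\xi\norm v_C^2\le\norm{\bar v}_C^2+\kappa\sigma_b^2$. Now use
$\beta\le\frac12$ and complete the square:
\begin{align*}
  &\E_\xi\big[\beta\norm v_C^2-\ip{g,v}_C\big]\\
  &\qquad\le\tfrac12\norm{\bar v}_C^2-\ip{g,\bar v}_C
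       +\beta\kappa\sigma_b^2\\
  &\qquad=\tfrac12\norm{\bar v-g}_C^2-\tfrac12\norm g_C^2
       +\beta\kappa\sigma_b^2 .
\end{align*}
Here $\norm{\bar v-g}\le M\varepsilon\norm u$ and $\E_t\norm u^2=d$.
With~\eqref{eq:spectral}, inequality~\eqref{eq:step} becomes
\[
  \E_t\cL(w_{t+1})+\frac{\eta}{2\kappa}\norm{g}^2
  \le\cL(w)+\eta\kappa\big(\tfrac12M^2d\varepsilon^2
  +\beta\sigma_b^2\big).
\]
After subtracting $\cL^\star$ from both sides, every term is
nonnegative. We may therefore take total expectations, and they are
finite by induction on $t$. Sum over $t<T$ and multiply by
$2\kappa/(\eta T)$.
\end{proof}

\begin{corollary}[Theorem V.3 of~\cite{pams}]
\label{cor:pams}
Assume (A1)--(A4), and let $C_t$ be $\cF_t$-measurable. If
$0<\eta\le\frac1{4M\kappa^2(d+2\kappa)}$, then
\begin{align*}
  \frac1T\sum_{t=0}^{T-1}\E\norm{g_t}^2
  &\le\frac{4\kappa\Delta_0}{\eta T}+2\kappa^4M^2d\varepsilon^2\\
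  &\quad+15\kappa M^3d^3\varepsilon^2\eta\\
  &\quad+4M\eta\kappa^2(d+2\kappa)\sigma_b^2 .
\end{align*}
\end{corollary}

\begin{proof}
Since $\kappa\ge1$, Theorem~\ref{thm:main} applies to this $\eta$, and
each of its three terms is at most half of the matching term here.
\end{proof}

With the other parameters fixed, an admissible step size
$\eta=\Theta(T^{-1/2})$ gives the rate
$\mathcal O(T^{-1/2})+\mathcal O(\varepsilon^2)$.

\paragraph{Covariance built from the current batch}
If $C_t$ also depends on $\xi_t$, the dependence is measured
in~\cite{pams} by
\[
  r_t=\E_t\big[C_t(\nabla\ell(w_t;\xi_t)-g_t)\big]
\]
and $R_T=\frac1T\sum_{t<T}\E\norm{r_t}^2$. Inequality~\eqref{eq:step}
remains valid, because the lemma was applied with the batch fixed. In
the Appendix we deduce that, under (A1)--(A4) and for
$0<\eta\le\frac1{2M(d+2\kappa)}$,
\begin{align}
  \frac1T\sum_{t=0}^{T-1}\E\norm{g_t}^2
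  &\le\frac{2\kappa\Delta_0}{\eta T}+2\kappa^2M^2d\varepsilon^2
     +2\kappa^2R_T\nonumber\\
  &\quad+4M\eta\kappa^2(d+2\kappa)\sigma_b^2 .
  \label{eq:dependent}
\end{align}
This implies the current-batch bound stated after Theorem~V.3
in~\cite{pams}, again term by term.

\section{Comparison with the Original Proof}
\label{sec:comparison}
Both proofs use Gaussian integration by parts, the descent inequality
for smooth functions, and a telescoping sum. The proof above dispenses
with the following parts of~\cite{pams}:
\begin{itemize}[leftmargin=*]
\item the smoothed objective, its differentiation under the expectation,
  and the separate bias lemma;
\item the Taylor remainder of the difference quotient;
\item the fourth- and sixth-moment computations for an anisotropic
  Gaussian vector;
\item the separate bound on the second moments of the iterates, used
  there to justify taking expectations.
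\end{itemize}
In their place it has two further uses of~\eqref{eq:ibp}, which
give~\eqref{eq:weight} and~\eqref{eq:poincare}.

Table~\ref{tab:comparison} compares the conclusions. The term in $d^3$
came from the sixth moment that bounds the Taylor remainder, and it
disappears with that remainder. The smaller powers of $\kappa$ come from
staying in the norm $\norm{\cdot}_C$ until the last step.

\begin{table}[t]
\centering
\caption{Step-size limit and terms of the two bounds, with
$D=d+2\kappa$.}
\label{tab:comparison}
\begin{tabular}{lcc}
\toprule
 & \cite[Theorem V.3]{pams} & Theorem~\ref{thm:main}\\
\midrule
Largest step size & $1/(4M\kappa^2D)$ & $1/(2MD)$\\
Initial gap & $4\kappa\Delta_0/(\eta T)$ & $2\kappa\Delta_0/(\eta T)$\\
Finite radius & $2\kappa^4M^2d\varepsilon^2$
              & $\kappa^2M^2d\varepsilon^2$\\
Taylor remainder & $15\kappa M^3d^3\varepsilon^2\eta$ & none\\
Batch noise & $4M\eta\kappa^2D\sigma_b^2$ & $2M\eta\kappa^2D\sigma_b^2$\\
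\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:conclusion}
The paired gradient controls both the mean and the second moment of the
antithetic Gaussian estimator. This reduces the convergence theorem for
PAMS to one lemma about odd functions and one completed square. The
activation geometry enters only through~\eqref{eq:spectral}, so the
proof covers any rule that selects such a covariance from the past.

\appendices

\section{Deferred Proof for the Current Batch}
This appendix proves~\eqref{eq:dependent}. It is not needed for
Theorem~\ref{thm:main} or Corollary~\ref{cor:pams}.

\begin{proof}
Keep the notation of~\eqref{eq:step} and write $v=g+n+e$, where
\[
  n=\nabla\ell(w;\xi)-g,\qquad e=v-\nabla\ell(w;\xi).
\]
By (A2), $\norm e\le M\varepsilon\norm u$. Hence~\eqref{eq:spectral}
gives
\[
  Q:=\E_t\norm g_C^2\ge\frac{\norm g^2}{\kappa},\qquad
  B:=\E_t\norm e_C^2\le\kappa M^2d\varepsilon^2 .
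\]
The integrand in~\eqref{eq:step} expands as
\begin{align*}
  \beta\norm v_C^2-\ip{g,v}_C
  &=-(1-\beta)\norm g_C^2+\beta\norm{n+e}_C^2\\
  &\quad-(1-2\beta)\ip{g,n+e}_C .
\end{align*}
By (A4) and the inequality $ab\le a^2/4+b^2$,
\begin{align*}
  \E_t\norm{n+e}_C^2&\le2\kappa\sigma_b^2+2B,\\
  -\E_t\ip{g,n}_C&=-g^{\top}r_t\le Q/4+\kappa\norm{r_t}^2,\\
  -\E_t\ip{g,e}_C&\le Q/4+B .
\end{align*}
Since $0\le1-2\beta\le1$, these bounds combine to
\[
  \E_t\big[\beta\norm v_C^2-\ip{g,v}_C\big]
  \le-\frac Q2+B+\kappa\norm{r_t}^2+2\beta\kappa\sigma_b^2 .
\]
Insert this and the bounds on $Q$ and $B$ into~\eqref{eq:step}. We have
$\norm{r_t}\le\kappa\sigma_b$, so total expectations are finite as
before. Summing over $t<T$ and multiplying by $2\kappa/(\eta T)$
gives~\eqref{eq:dependent}.
\end{proof}

\end{document}
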